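# Guaranteed performance at every lag for the bottleneck traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bottleneck Traveling Salesman Problem controls only the distance between consecutive cities. We give cities $m$ places apart their own allowance $b_m$, for all $m$ at once, and minimize the largest ratio of distance to allowance. For $n$ cities in any metric space and any nondecreasing allowances, a deterministic polynomial-time algorithm comes within a factor $O(\log^7 n)$ of the optimum. Its guarantee is certified by a connectivity bound. The problem reduces to allowances with $b_m/m$ nonincreasing, and for these we determine exactly when the bound is within a constant factor of the optimum: either the allowances are bounded, or multiplying the lag by some fixed number always at least doubles them. In those cases we obtain a constant-factor algorithm. For a single window of arbitrary size we obtain the factor 5.

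*Keywords:* traveling salesman, bottleneck quadratic assignment, locality, heuristic

## 1. Introduction

Let $V$ be a set of $n\ge3$ cities with a metric $d$. A *tour* is an ordering $(v_1,\dots,v_n)$ of $V$, with indices read modulo $n$. A *profile* is a sequence $0<b_1\le b_2\le\cdots$, whose terms after the first may be infinite. The *Window Traveling Salesman Problem* (WTSP) is to minimize
$$\Omega=\max_{i}\ \max_{1\le m\le n-1}\ \frac{d(v_i,v_{i+m})}{b_m}$$
over all tours. We call $m$ the *lag* and write $\Omega^*$ for the optimal value. Equivalently, this is the metric bottleneck quadratic assignment problem in which the flow between two positions is a nonincreasing function of their cyclic distance.

The profile $(1,\infty,\infty,\dots)$ gives the Bottleneck Traveling Salesman Problem (BTSP). Parker and Rardin [17] bounded its optimum from below by a biconnectivity threshold, and used Fleischner's theorem [11] to find a tour within twice that threshold. They also showed that, unless P = NP, the factor 2 cannot be lowered and the triangle inequality cannot be dropped. Both limits apply to (WTSP). Hochbaum and Shmoys [15] applied the threshold method to many other bottleneck problems.

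A tour that is optimal at lag 1 may be poor at other lags. On a square grid with $b_m=\sqrt m$, a row-by-row tour has value of order $n^{1/4}$, while a tour modeled on a space-filling curve has bounded value. This measure of locality has been studied for grids and particular curves by Gotsman and Lindenbaum [12] and by Haverkort and van Walderveen [14].

Its continuous counterpart is the modulus of continuity of a curve. Remes [18] and Badger and Vellis [5] construct Hölder parameterizations of self-similar and related sets. Sufficient conditions for more general sets appear in [4, 7], and Balka and Keleti [6] give a characterization in terms of a minimum over all orderings. On the discrete side, objectives involving one window of $M$ neighbors appear in Arkin et al. [2], who concentrate on the max-min version. Hassin, Levin and Sviridenko [13] approximate special cases of the minisum metric quadratic assignment problem. We have found no earlier algorithm with a polylogarithmic guarantee for (WTSP).

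We show that a connectivity threshold controls all lags simultaneously. The bound $\Omega_{LC}$ of Section 3.1 asks only that every city be connected, by short steps and within a small radius, to enough other cities. Our results hold in every metric space.

* Every profile admits the guarantee $O(\log^7n)$. If $b_m/m$ is nonincreasing and $b_{Nm}\ge2b_m$ for all $m$, the guarantee is $O(\log^7N)$, independent of $n$ (Theorem 2).
* For a fixed unbounded profile with $b_m/m$ nonincreasing, $\Omega^*/\Omega_{LC}$ is bounded exactly when such an $N$ exists. If the profile may vary, the ratio can grow at least as fast as a multiple of $\log\log n$ (Theorem 3).
* For one window of any size, the guarantee 5 is attainable (Theorem 4).

The constants in the first result are large, and we have not tried to reduce them. We do not decide whether a different lower bound could give a constant guarantee for all profiles. Running times count arithmetic operations and are polynomial in the length of the input.

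## 2. Arbitrary profiles

Call a profile *normal* if $b_m/m$ is nonincreasing. For a positive integer $s$, say that it has *order $s$* if, for all $m$,
$$\Big(1+\frac1{sm}\Big)b_m\le b_{m+1}\le\Big(1+\frac1m\Big)b_m .$$
The following lemma lets us work with such profiles. A subscript on $\Omega$ names the profile used.

**Lemma 1.** *(a) For any profile $b$, the profile $b'_m=\min_{k\le m}mb_k/k$ is normal, and every tour satisfies $\Omega_b\le\Omega_{b'}\le2\Omega_b$.*

*(b) Let $b$ be normal, and let $N\ge2$ be an integer with $b_{Nm}\ge2b_m$ whenever $Nm\le n-1$. Then one can compute a profile $b''$ of order $s=2\lceil\log_2N\rceil$ with $b_m\le b''_m\le2b_m$ for $m\le n-1$. The choice $N=n$ is always permitted.*

**Proof.** (a) Clearly $b'\le b$ and $b'_m/m$ is nonincreasing. Also $b'_{m+1}=\min\{(1+1/m)b'_m,\,b_{m+1}\}\ge b'_m$. For $k\le m$, the triangle inequality gives $d(v_i,v_{i+m})\le\lceil m/k\rceil b_k\Omega_b\le2(m/k)b_k\Omega_b$.

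(b) Put $b''_1=b_1$ and $b''_{m+1}=\max\{b_{m+1},(1+1/(sm))b''_m\}$. Then $b''\ge b$, and $b''$ has order $s$ because $b$ is normal. Since $1+1/(si)\le(1+1/i)^{2/s}$, unrolling the recursion gives $b''_m\le b_k(m/k)^{2/s}$ for some $k\le m$. Choose $j$ with $N^j\le m/k<N^{j+1}$. Then $b''_m\le2^{j+1}b_k\le2b_m$. □

## 3. An algorithm

We first compute the lower bound. From it we build a spanning tree that has enough cities near each of its points at every scale. We then travel around the tree so that no long move is made quickly, and read the tour from that journey.

### 3.1. Local connectivity

For $\lambda>0$, let $G_\lambda$ be the graph joining cities at distance at most $\lambda b_1$. Call $\lambda$ *admissible* if, for every city $v$ and every $m\le n-1$, some connected set of $G_\lambda$ contains $v$, has at least $m+1$ cities, and lies within distance $\lambda b_m$ of $v$. Let $\Omega_{LC}$ be the least admissible value. Taking $m=n-1$ shows that, for admissible $\lambda$, the graph $G_\lambda$ is connected and $\operatorname{diam}V\le\lambda b_{n-1}$.

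**Lemma 2.** *$\Omega_{LC}\le\Omega^*$, and $\Omega_{LC}$ can be computed in polynomial time.*

**Proof.** A city and its $m$ successors in an optimal tour form the required set for $\lambda=\Omega^*$. Admissibility is tested by finding components of induced subgraphs. The answer can change only at the ratios $d(u,v)/b_m$. □

### 3.2. Connected clusters

The sets supplied by admissibility overlap. We need disjoint sets, at a loss that depends on their required weight and not on $n$. Related problems are cluster aggregation [8] and connected clustering [10]. The proof below uses a local form of the ball-growing argument for network decomposition [3, 16].

**Lemma 3.** *Let $\Gamma$ be a graph whose nodes are points of a metric space and have weights at least 1. Let $k\ge1$ be an integer and $r>0$. Suppose each node $v$ is given a connected set $S_v\ni v$ of weight at least $2^k$, lying within distance $r$ of $v$. Then the nodes can be partitioned in polynomial time into connected parts of weight at least $2^k$ and diameter at most $18k^2r$.*

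**Proof.** *Starting the parts.* For an unplaced node $v$, consider its component among the unplaced nodes within distance $5k^2r$ of $v$. If this component has weight at least $2^k$, make it a part, with center $v$. Repeat as long as possible, and let $U$ be the set of nodes left over. A connected subset of $U$ lying within $5k^2r$ of one of its nodes now has weight, and hence size, less than $2^k$.

In particular, $S_v\not\subseteq U$ for $v\in U$. Let $R_v$ be the component of $v$ in $S_v\cap U$, and choose $a_v\in S_v\setminus U$ adjacent to $R_v$. Form an auxiliary graph on $U$ by joining $u$ and $v$ when $R_u\cap R_v\neq\emptyset$. Let $Z(v,t)$ be the ball of radius $t$ in this graph. The union of the $R_u$ over $u\in Z(v,t)$ is connected in $\Gamma$ and lies within $(2t+1)r$ of $v$. Therefore
$$|Z(v,2k^2)|<2^k. \tag{1}$$

*Grouping the remaining nodes.* We perform $k$ rounds. At the start of a round, all ungrouped nodes of $U$ are available. While some $v$ is available, let $z_t$ count the available nodes of $Z(v,t)$, and take the least $t$ with $z_{t+1}<2z_t$. By (1), $t\le k-1$. The available nodes of $Z(v,t)$ become a *group*. The available nodes of $Z(v,t+1)$, including the group, form a *batch* and become unavailable.

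Groups of the same round are nonadjacent in the auxiliary graph. More than half of each batch is grouped, and two nodes of one batch have auxiliary distance at most $2k$. Fix $v\in U$, and let $y_i(t)$ count the nodes of $Z(v,t)$ that are ungrouped after $i$ rounds. Summing over the batches that meet $Z(v,t)$ gives
$$y_i(t)\le\tfrac12\,y_{i-1}(t+2k).$$
By (1), $y_k(0)\le2^{-k}y_0(2k^2)<1$. Thus every node of $U$ is grouped.

*Completing the parts.* For a group $F$, put $X_F=\bigcup_{u\in F}(R_u\cup\{a_u\})$. This set has diameter at most $4kr$. The sets $X_F\cap U$ of one round are disjoint.

Process the groups round by round. For $F$, repeatedly add an unplaced node of $X_F$ to the part of a placed $\Gamma$-neighbor in $X_F$. Since the nodes $a_u$ are already placed, this places all of $X_F$ and keeps the parts connected. Each newly placed node is within $4kr$ of a node of its part that was placed before the round. In the end each part lies within $5k^2r+k\cdot4kr=9k^2r$ of its center. □

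### 3.3. Thick trees

Embed $V$ isometrically in $\mathbb R^n$ with the maximum norm, by $v\mapsto(d(v,u))_{u\in V}$. From now on a tree $T$ on $V$ includes the points of its edges, drawn as straight segments. Distances and diameters are measured in the norm. Connectedness always refers to the tree itself, so accidental crossings of segments are ignored.

Give each vertex mass 1, and spread mass 1 uniformly over each edge. For an increasing function $g$, call $T$ *$g$-thick* if, for $0<r\le\operatorname{diam}V$, every point of $T$ lies in a connected subset of diameter at most $r$ and mass at least $g(r)$.

Let $b$ have order $s$, and put $\lambda=\Omega_{LC}$. Let $\beta$ interpolate linearly between the values $\beta(0)=0$ and $\beta(m)=b_m$ for $m\le n-1$. For $t\ge n-1$, put $\beta(t)=tb_{n-1}/(n-1)$. The definition of order gives $1/s\le t\beta'(t)/\beta(t)\le1$ away from the integers. Hence the inverse $h$ of $\lambda\beta$ satisfies
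$$x\,h(r)\le h(xr)\le x^sh(r)\qquad(x\ge1). \tag{2}$$

Let $K\ge2$ be the least power of two with $K\ge38(s\log_2K)^2$. Then $K=O(s^2\log^2(2s))$. Put $k=s\log_2K$ and $r_j=K^j\lambda b_1$.

**Lemma 4.** *One can find in polynomial time a spanning tree of $G_\lambda$ that is $g$-thick for $g(r)=h(r/(2K^2))$.*

**Proof.** For every $j\ge0$ with $h(r_j)\le n$, we construct a spanning forest of $G_\lambda$ containing the previous one. Its components, called *$j$-clusters*, will have at least $h(r_j)$ vertices and diameter at most $Kr_j$. By (2) there are $O(\log n)$ such levels. The 0-clusters are single vertices.

For $j\ge1$, represent each $(j-1)$-cluster by one of its vertices, with weight equal to the size of the cluster times $K^s/h(r_j)$. By (2) these weights are at least 1. Join two representatives when an edge of $G_\lambda$ joins their clusters.

Apply admissibility at a representative $v$, with $m=\min\{\lfloor h(r_j)\rfloor,n-1\}$. It gives a connected set of at least $h(r_j)$ cities within $r_j$ of $v$. The representatives of the clusters meeting this set are connected, have total weight at least $K^s=2^k$, and lie within $2r_j$ of $v$.

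Apply Lemma 3, and join the clusters of each part into one tree. The new clusters have at least $h(r_j)$ vertices and diameter at most $36k^2r_j+2r_j\le Kr_j$. After the last level, extend the forest to a spanning tree $T$ of $G_\lambda$.

Now let $x$ lie on an edge $e$ of $T$, and let $0<r\le\operatorname{diam}V$. If $e$ has length at least $r/2$, take a subsegment of length $r/2$ containing $x$. Its mass is at least $r/(2\lambda b_1)=h(r/2)\ge g(r)$.

Otherwise let $j\ge1$ be largest with $Kr_j\le r/2$, and put $j=0$ if there is none. Level $j$ was constructed, because $r_j\le\lambda b_{n-1}$. The edge $e$ together with the $j$-cluster of one of its ends has diameter at most $r$. Its mass is at least $h(r_j)$, and $r_j>r/(2K^2)$. □

### 3.4. Journeys on thick trees

A depth-first traversal does not suffice. It can run far along a path while leaving all the nearby mass for the return trip. We will traverse each path several times and divide the nearby mass among the traversals. The division uses the notion of envy-freeness up to one item from fair allocation; laminar versions are considered in [9]. A family of sets is *laminar* if any two members are nested or disjoint.

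**Lemma 5.** *Let finitely many items $x$ have durations $\tau(x)\ge0$, and let $\mathcal F$ be a laminar family of sets of items. The items can be split in polynomial time into six classes so that, for every $F\in\mathcal F$ and $\mu>0$, the items of each class in $F$ have total duration at least*
$$\tfrac16\sum_{x\in F}\min\{\tau(x),\mu\}-\mu .$$

**Proof.** Call a split *fair* if each nonempty class, after its longest item is removed, has duration at most that of any other class. Any split of one item is fair.

Given fair splits of two disjoint sets, number their classes so that the durations satisfy $a_1\le\dots\le a_6$ and $c_1\ge\dots\ge c_6$. Unite equally numbered classes, and let $i<j$. Removing at most one item from class $j$ leaves at most $a_i+c_j\le a_i+c_i$. Removing at most one item from class $i$ leaves at most $a_i+c_j\le a_j+c_j$. So the union is fair.

Merging upward through $\mathcal F$ gives a split that is fair on every member. If a class has duration $a$ in $F$, then each of the six classes contributes at most $a+\mu$ to the displayed sum. □

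A *journey* moves continuously in $T$ at a speed of one edge per unit of time, and may halt at vertices. A *portion* is its restriction to a time interval, taken cyclically for the closed journey in the next lemma. The diameter of a portion is that of the set it visits.

**Lemma 6.** *Let $T$ be $g$-thick, where $g$ is increasing and positive on $(0,\infty)$ and $g(xr)\le x^sg(r)$ for $x\ge1$. One can construct in polynomial time a closed journey that halts once, for unit time, at each vertex, and spends at most 6 units on each edge. Every portion of diameter at least $\sigma>0$ lasts at least $g(\sigma/(12800s^2))$.*

**Proof.** Put
$$\eta=\frac1{2s},\qquad\theta=1-\eta,\qquad f(t)=g(\eta t/400).$$
Since $\theta^s\ge1/2$, we have $f(\theta t)\ge f(t)/2$.

Root $T$ at a leaf. A *branch* $B$ at a vertex $p$ consists of $p$, one edge to a child, and everything below that edge. Its *height* $H$ is the largest distance from $p$ to a point of $B$. Its *spine* is a path from $p$ to a vertex of $B$ at distance $H$. The *depth* of a spine point is the largest distance from $p$ attained on the spine up to that point. Depth is continuous and nondecreasing, and the first point of depth $t$ is at distance exactly $t$ from $p$.

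The rest of $B$ consists of *side branches* at spine vertices other than $p$. A side branch attached at depth $t$ is *short* if its own height is at most $\theta t$, and *tall* otherwise.

*Standard arcs.* Cut the spine at a point where the two pieces have equal diameter, and cut the pieces recursively in the same way. Call the resulting arcs, and the spine itself, *standard*. Each piece has at least half the diameter of its parent. A subarc of the spine consists of at most $n$ segments, so each cut reduces length by a factor of at most $1-1/(2n)$. In particular the pieces shrink to zero.

Every nondegenerate subarc $J$ of the spine contains a standard arc of diameter at least $\frac14\operatorname{diam}J$. To see this, take the smallest standard arc containing $J$. Its cutting point divides $J$ in two, and one part $J'$ has at least half the diameter of $J$. Among the standard arcs that end at this cutting point and contain $J'$, take the smallest. Its piece at that end lies in $J'$ and has diameter at least $\frac12\operatorname{diam}J'$.

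*Construction.* For a branch $B$ at $p$ and a number $0\le\rho\le H$, the following procedure builds two journeys from $p$ to $p$, the *main loop* and the *probe*. We call both of them loops.

**Procedure LOOPS$(B,\rho)$**

*Step 1: Recursion.* Call LOOPS$(B',0)$ for each short side branch $B'$. Call LOOPS$(B',\theta t)$ for each tall side branch $B'$ attached at depth $t$.

*Step 2: Items.* The *items* at a spine vertex other than $p$ are a unit halt, the main loops of its short side branches, and the probes of its tall side branches. The sets of items at interior vertices of standard arcs form a laminar family. Split the items into six classes by Lemma 5.

*Step 3: Passes.* The main loop runs along the entire spine four times: out, back, out and back. These are passes 1 to 4. The probe runs out to the first point of depth $\rho$ and back, in passes 5 and 6. It is trivial if $\rho=0$. Pass $i$ performs the items of class $i$ at the vertices it visits.

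*Step 4: Remainder.* Pass 2 also performs the main loops of the tall side branches, and the items of classes 5 and 6 that the probe does not reach.

By induction, the two loops together cover $B$ and halt exactly once at each vertex other than $p$. They spend at most 6 units on each edge, since each edge belongs to only one spine. In particular, the main loop of a short side branch lasts at least the mass of that branch without its attachment vertex.

There are fewer than $n$ calls. In Step 2 we may put the set of items at each single vertex into the laminar family directly. We then need to cut only arcs with at least two interior vertices. Such an arc contains a whole edge, so the length reduction above leaves polynomially many cuts. Each cut is found by solving a piecewise linear equation. The construction is therefore polynomial.

We prove five claims, by induction on the size of the branch where needed.

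**Claim 1.** *While a pass other than pass 2 is at depth at most $t$, it stays, together with its items, within $t/\eta$ of $p$. In particular, the probe stays within $\rho/\eta$ of $p$.*

An item at depth at most $t$ stays within $\theta t/\eta$ of its vertex. This holds by definition for short branches and by induction for probes. Finally, $t+\theta t/\eta=t/\eta$.

**Claim 2.** *Let $J$ be a subarc of the spine of diameter at least $\sigma>0$, and let $0<\mu\le g(\sigma/400)$. Suppose every probe that is an item on $J$ lasts at least $\mu$. Then a pass running along all of $J$ spends at least $4\mu$ between leaving one end and reaching the other.*

Put $r=\sigma/400$. Choose a standard arc $A\subseteq J$ and points $y,z\in A$ at distance at least $100r$. For $i=1,\dots,30$, choose a spine point between $y$ and $z$ at distance $3ir$ from $y$. By thickness it lies in a connected set $S_i$ of diameter at most $r$ and mass at least $\mu$.

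The sets $S_i$ are disjoint and avoid $y$ and $z$. So each consists of spine points strictly between $y$ and $z$, and parts of side branches whose attachment vertices it contains. Let $e_i$ be its mass on spine edges, and let $F_i$ be the set of items at its spine vertices. Then
$$e_i+\sum_{x\in F_i}\min\{\tau(x),\mu\}\ge\mu .$$
Indeed, if $F_i$ contains a probe, that item alone contributes $\mu$. Otherwise all the side branches involved are short, and $e_i+\sum_{F_i}\tau(x)$ is at least the mass of $S_i$.

The $F_i$ are disjoint sets of items interior to $A$. The pass spends at least $\sum e_i$ on the edges of $A$. Adding the time that Lemma 5 gives its class, it spends at least $30\mu/6-\mu=4\mu$.

**Claim 3.** *A pass that covers the spine between $p$ and the first point of depth $t>0$ spends at least $f(t)$ doing so. In particular, a probe with $\rho>0$ lasts at least $f(\rho)$.*

Let $J$ run from the first point of depth $\theta t$ to the first point of depth $t$. Its diameter is at least $\eta t$. The probes that are items on $J$ have parameter at least $\theta^2t$, so by induction they last at least $f(\theta^2t)\ge f(t)/4$. Apply Claim 2 with $\sigma=\eta t$ and $\mu=f(t)/4$.

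**Claim 4.** *An initial or final portion of either loop, of diameter at least $\sigma>0$, lasts at least $f(\eta\sigma/2)$.*

Consider an initial portion, and let $t$ be the greatest depth it reaches during the first pass of the loop. If the portion ends during that pass, Claim 1 keeps it within $t/\eta$ of $p$. Otherwise $t=H$ for the main loop and $t=\rho$ for the probe, and the entire loop stays within $t/\eta$ of $p$. Hence $t\ge\eta\sigma/2$, and Claim 3 applies. For a final portion, reverse time and use pass 4 or 6.

**Claim 5.** *Any portion $I$ of either loop, of diameter at least $\sigma>0$, lasts at least $f(\eta\sigma/8)$.*

If $I$ lies within one loop of a side branch, use induction. Otherwise $I$ meets such loops only in initial or final portions, possibly whole ones. If one of these has diameter at least $\sigma/4$, Claim 4 finishes the proof.

If none does, the spine points visited by $I$ form an arc $J$ of diameter at least $\sigma/2$. The passes of a loop turn only at the two ends of their common range, so a single pass runs along all of $J$ during $I$. The points of $J$ of depth at most $\sigma/8$ have diameter at most $\sigma/4$. Thus those of depth at least $\sigma/8$ form an arc $J'$ of diameter at least $\sigma/4$.

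Probes that are items on $J'$ have parameter at least $\theta\sigma/8\ge\eta\sigma/8$. By Claim 3 they last at least $\mu=f(\eta\sigma/8)$. Since $\mu\le g(\sigma/1600)$, Claim 2 applied to $J'$ proves Claim 5.

To finish, view $T$ as one branch at its root. Take the main loop of LOOPS$(T,0)$ and close it with a unit halt at the root. Claim 5 covers portions within the loop. Any other portion of diameter at least $\sigma$ contains an initial or final portion of the loop of diameter at least $\sigma/2$, and Claim 4 covers it. Finally, $f(\eta\sigma/8)=g(\sigma/(12800s^2))$. □

### 3.5. The algorithm

A matching converts the journey into a tour. An, Kleinberg and Shmoys [1] use the same device to shortcut Eulerian circuits.

**Algorithm WT** (*metric $d$, profile $b$ of order $s$*)

*Step 1: Bound.* Compute $\lambda=\Omega_{LC}$.

*Step 2: Tree.* Construct the thick tree of Lemma 4.

*Step 3: Journey.* Construct the journey of Lemma 6. Let each vertex *own* its halt and the time spent on the edge to its parent. Lengthen the halts until every vertex owns exactly 7 units.

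*Step 4: Tour.* Divide the journey into $n$ consecutive slots of 7 units. Find a perfect matching of slots to vertices in which each vertex owns a positive amount of time in its slot. Output the vertices in the order of their slots. □

The fractions of the slots owned by the vertices form a doubly stochastic matrix, so the matching exists by Hall's theorem. Lemmas 2, 4 and 6 show that the running time is polynomial.

## 4. Performance bounds

**Theorem 1.** *For any metric and any profile of order $s$, the tour produced by Algorithm WT has value*
$$\Omega_{WT}\le O\big(s^6\log^4(2s)\big)\,\Omega_{LC}.$$

**Proof.** Put $C=25600K^2s^2$. By Lemmas 4 and 6, a portion of diameter $\sigma$ lasts at least $h(\sigma/C)$. Lengthening halts preserves this property.

For $1\le m\le n-1$, slots $i$ through $i+m$ last $7(m+1)\le14m$ units. The portion they form therefore has diameter at most $C\lambda\beta(14m)\le14C\lambda b_m$. At any moment owned by a vertex, the journey is within $\lambda b_1$ of that vertex. Hence
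$$d(v_i,v_{i+m})\le(14C+2)\lambda b_m .$$
The estimate $K=O(s^2\log^2(2s))$ completes the proof. □

**Theorem 2.** *For any metric and any profile, a tour of value $O(\log^7n)\,\Omega^*$ can be found in deterministic polynomial time. If the profile is normal and $b_{Nm}\ge2b_m$ whenever $Nm\le n-1$, for an integer $N\ge2$, the value can be made $O(\log^7N)\,\Omega_{LC}$.*

**Proof.** For the second assertion, run Algorithm WT on the profile $b''$ of Lemma 1(b). Enlarging a profile cannot increase $\Omega_{LC}$, and $\Omega_b\le2\Omega_{b''}$ for every tour. For the first assertion, apply Lemma 1(a), take $N=n$, and use Lemma 2. □

Lemmas 1 and 2 also hold for open orderings, in which lags do not wrap around. For Lemma 2, use any $m+1$ consecutive cities containing $v$. Since a tour can be cut open, Theorem 2 applies to that version as well.

In an unweighted graph, one tour is nearly optimal for every window size separately.

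**Corollary.** *Let $d$ be the shortest-path metric of a connected unweighted graph. Let $\rho_m$ be the least radius for which every ball has at least $m+1$ vertices. One can find in polynomial time a tour in which, for every $m\le n-1$, any $m+1$ consecutive vertices have diameter $O(\log^7n)\rho_m$. In every tour, some $m+1$ consecutive vertices have diameter at least $\rho_m$.*

**Proof.** For the last assertion, start at a vertex whose ball needs radius $\rho_m$ to contain $m+1$ vertices.

Let $k\le m$ and $j=\lceil m/k\rceil$. A ball of radius $3j\rho_k$ is either the whole graph or contains $j$ disjoint balls of radius $\rho_k$, centered along a shortest path. Hence $\rho_m\le6(m/k)\rho_k$. The normal profile $b'$ that Lemma 1(a) derives from $\rho$ thus satisfies $\rho/6\le b'\le\rho$. Balls are connected, so $\Omega_{LC}\le6$ for $b'$. Apply Theorem 2 with $N=n$. □

We next show that the growth condition in Theorem 2 is the right one. The counting argument is in the spirit of the gap between overlapping and disjoint connected clusterings found by Drexler et al. [10].

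**Lemma 7.** *Let $b$ be an infinite normal profile. Let $D,c,m,W$ be positive integers with $m>c$, and put $N=3D(2c)^{2^D}$. Suppose*
$$b_c\ge Db_1,\qquad b_{Nm}\le2b_m,\qquad b_W\ge Db_m .$$
*Then some metric on at most $N(m+W)$ cities has $\Omega_{LC}\le2$ and $\Omega^*\ge D/2$.*

**Proof.** Define $n_i=2c\,n_{i+1}\cdots n_D$ for $i=D,\dots,1$. A *word* is a sequence $a=(a_1,\dots,a_D)$ with $1\le a_i\le n_i$. There are $(2c)^{2^D-1}$ words. An *$i$-line* is a maximal set of words that agree outside coordinate $i$.

For each $i$, take a star with $n_i$ legs of $m$ edges each, whose tips are labeled $1,\dots,n_i$. A *position* consists of one vertex from each star. Thus words are positions.

We build a connected graph whose vertices have positions. It has *junctions* $(i,a)$ at position $a$, for $0\le i\le D$ and every word $a$. For $1\le i\le D$, layer $i$ contains one *corridor* for each $i$-line. This is a path of $m$ edges whose vertices have the center of the star in coordinate $i$ and agree with the line elsewhere. For every word $a$ on the line, join $(i-1,a)$ to the lower end of the corridor and $(i,a)$ to its upper end. Use paths of $m$ edges along which coordinate $i$ runs through leg $a_i$. Finally, attach to each $(0,a)$ a clique of $W$ *reservoir* vertices at position $a$.

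The *thread* of $a$ is the path from $(D,a)$ down through the junctions $(i,a)$ and then through the reservoir of $a$. Every vertex lies on a thread. There are therefore at most $Nm$ vertices outside the reservoirs, and at most $N(m+W)$ in all.

Let $\delta$ be distance in the graph, and let $\delta_i$ be distance between the $i$-th coordinates of positions. With $b_0=0$, put
$$d(u,v)=\max\Big\{b_{\min\{m,\delta(u,v)\}},\ \sum_{i=1}^Db_{\delta_i(u,v)}\Big\}.$$
A normal profile is nondecreasing and subadditive, so $d$ is a metric. Every edge has length $b_1$.

*The value 2 is admissible.* Positions on the thread of $a$ differ from $a$ in at most one coordinate, and by at most $m$ steps. So the thread has diameter at most $2b_m$. For $j<m$, at most two coordinates vary along $j+1$ consecutive vertices of a thread, and these vertices have diameter at most $2b_j$. Pieces of threads therefore serve for all lags $j\le W$. For larger lags use the whole graph, whose diameter is at most $Db_{2m}\le2b_W$.

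*Every tour has value at least $D/2$.* Suppose some tour has smaller value. Consecutive cities then have $d<b_c$, and hence $\delta<c$. Call a maximal run of non-reservoir cities a *stretch*. Label it with the position of the reservoir city just before it. In each corridor, designate $c$ consecutive inner vertices as its *gate*.

We choose a word one letter at a time. Suppose $a_1,\dots,a_{i-1}$ have been chosen, and call a junction $(D,a)$ *live* if $a$ has this prefix. Exactly $n_{i+1}\cdots n_D$ corridors of layer $i$ have this prefix. Their gates separate the live junctions from all reservoirs, because layers $i$ and above preserve the first $i-1$ coordinates. A step with $\delta<c$ cannot jump over a gate, so every stretch containing a live junction contains a vertex of one of these gates. There are thus at most $c\,n_{i+1}\cdots n_D<n_i$ such stretches. Choose $a_i$ different from the $i$-th letter of all their labels.

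For the resulting word $a$, the junction $(D,a)$ was live at every stage. The label of its stretch therefore differs from $a$ in every coordinate. The reservoir city preceding that stretch is at distance at least $Db_m$ from $(D,a)$, and at lag at most $Nm$. So the tour has value at least $Db_m/b_{Nm}\ge D/2$, a contradiction. □

**Theorem 3.** *(a) Fix an infinite normal profile $b$. The ratio $\Omega^*/\Omega_{LC}$ is bounded over all finite metric spaces if and only if $b$ is bounded or some integer $N$ satisfies $b_{Nm}\ge2b_m$ for all $m$. In either case, a tour within a constant factor of optimal can be found in polynomial time.*

*(b) For infinitely many $n$ there are a normal profile and a metric on $n$ cities with $\Omega^*/\Omega_{LC}\ge(\frac14-o(1))\log_2\log_2n$.*

**Proof.** (a) If $b$ is bounded, then $\operatorname{diam}V\le\Omega_{LC}\sup b$, so every tour has value at most $\Omega_{LC}(\sup b)/b_1$. If $N$ exists, use Theorem 2.

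Suppose neither condition holds, and fix $D$. Choose $c$ with $b_c\ge Db_1$, and let $N$ be as in Lemma 7. Since $b$ is unbounded, some $N'\ge N$ satisfies $b_{N'm}\ge2b_m$ for all $m\le c$. By assumption this inequality fails for some $m$. That $m$ exceeds $c$ and satisfies $b_{Nm}\le2b_m$. Choose $W$ with $b_W\ge Db_m$. Lemma 7 now gives a ratio of at least $D/4$, and $D$ was arbitrary.

(b) Apply Lemma 7 with $c=D$, $m=D+1$, $W=DNm$ and $b_j=\max\{\min\{j,m\},\,j/N\}$. The number of cities tends to infinity with $D$ and satisfies $\log_2\log_2n\le(1+o(1))D$. □

## 5. A single window

Let $1\le M\le n-1$. The min-max $M$-neighbor problem has $b_m=1$ for $m\le M$ and $b_m=\infty$ afterward. Here one level of clusters is enough. We list them in the order commonly used to prove Sekanina's theorem [19] that the cube of a tree is hamiltonian.

**Theorem 4.** *The metric min-max $M$-neighbor problem, with $M$ part of the input, has a polynomial-time algorithm with worst-case ratio at most 5.*

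**Proof.** Try the distances $\lambda$ in increasing order. Fix a city $u_0$. The root *block* consists of $u_0$, its *center*, and $M$ other cities within $\lambda$ of it. Reject $\lambda$ if there are too few.

While some city $u$ in a block has $M$ unused cities within distance $\lambda$, make these a new block with center $u$. Its parent is the block containing $u$. At the end, accept $\lambda$ if each unused city is within $\lambda$ of a city in some block, and call it an *extra* of one such block.

The value $\lambda=\Omega^*$ is accepted. The root block clearly exists. Suppose an unused city were farther than $\lambda$ from all used ones, and let $u$ be the last used city before it in an optimal tour. The $M$ successors of $u$ would then be unused and within $\lambda$ of $u$, so the process would not have stopped.

Take the first accepted $\lambda$. A block lies within $\lambda$ of its center, and its extras lie within $2\lambda$. If there is only one block, any tour will do. Otherwise traverse the tree of blocks depth-first, listing blocks of even depth on first arrival and blocks of odd depth on final departure.

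Cyclically consecutive blocks have tree distance at most 3. An even block is followed by a child, grandchild, sibling or parent, and an odd block is preceded by one of these. In those cases the tree distance is at most 2. Put the extras of each even block just after it, and those of each odd block just before it.

Every block has at least $M$ cities. So two cities at lag at most $M$ lie among two consecutive blocks and the extras between them. If these blocks have tree distance $t$, their centers are within $t\lambda$. There are three cases.

* If neither city is an extra, their distance is at most $(t+2)\lambda\le5\lambda$.
* If exactly one is an extra, then $t\le2$, and their distance is at most $(t+3)\lambda\le5\lambda$.
* Two extras of the same block are within $4\lambda$. If they belong to different blocks, the first block is even and the second is odd. Then $t$ is odd and at most 2, so $t=1$ and their distance is at most $5\lambda$.

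Since $\lambda\le\Omega^*$, the theorem follows. □
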